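# The Price of Unknown Noise: Group Robustness Follows When Gradients Agree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data it takes to train one model that is near-optimal on each of $k$ groups whose noise levels are unknown and different. Group-DRO does not solve this problem, since it cannot tell a noisy group from a neglected one. The standard repair trains a reference model for every group. In dimension $d$, this raises the number of samples for accuracy $\epsilon$ from $(k+d)/\epsilon^2$ to $kd/\epsilon^2$. Gradient-alignment methods were proposed in the hope that structure shared by the groups can stand in for knowledge of their noise. We determine how far this is possible for smooth convex risks.

If some model has a gradient smaller than a constant fraction of $\epsilon$ on every group, the sample complexity is $\tilde\Theta(\sqrt{kd(k+d)}/\epsilon^2)$, the geometric mean of the two rates. It is attained using inner products of minibatch gradients. Without this agreement, $kd/\epsilon^2$ samples are necessary, even when some model is $\epsilon/100$-optimal on every group. For groups that share an exact minimizer, we give a polynomial-time, single-pass algorithm that is optimal for overparameterized models.

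## 1 Introduction

A model with small average loss can perform badly on a minority group. Group distributionally robust optimization (Group-DRO) addresses this by training on the group with the largest loss (Sagawa et al., 2020). Piratla, Netrapalli and Sarawagi (2022) observed that the rule misfires under heterogeneous noise, because the largest loss may belong to a group with nothing left to learn. Their Common Gradient Descent (CGD) weights groups through gradient inner products, with the aim of finding features that all groups share. Its guarantee is stationarity of the *average* loss. Whether shared structure makes it easier to do well on *each* group was left open.

More precisely, we want every group's risk to be close to the best risk attainable on that group. We call this best risk the group's *noise floor*. The resulting objective is minimax excess risk (Agarwal and Zhang, 2022). Existing algorithms with guarantees estimate the floors by solving $k$ separate learning problems (Zhang et al., 2024), and so need the data of $k$ training runs.

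The difficulty is to verify that a group is well served without knowing its floor. A small gradient is such a certificate. Checking that a $d$-dimensional gradient is small takes about $\sqrt d$ samples, whereas estimating it takes $d$. This suggests the following strategy:

*Find a model at which most groups have a small gradient, use it as their reference, and repeat with the remaining groups.*

We call the algorithm *Common Gradient Certification* (CGC), and prove that no learner improves on it by more than logarithmic factors. For $d$ parameters, the results are as follows.

| Setting | Samples $\times\,\epsilon^2$, up to logarithms | |
|---|---|---|
| Reference models are supplied | at most $k+d$ | known |
| Some model has gradient norm $\le\epsilon/160$ on all groups | $\sqrt{kd(k+d)}$, tight | Theorem 1(a) |
| Some model has excess risk $\le\epsilon/100$ on all groups | $kd$, tight | Theorem 1(b) |

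So for $k\le d$, unknown noise costs the data of $\sqrt k$ training runs when gradients agree, and of $k$ runs when only losses agree. Theorem 2 shows that with an exactly shared minimizer and a fixed accuracy, an efficient algorithm needs only $\tilde O(d+k\sqrt d)$ samples. It also determines the dependence on the accuracy. All lower bounds are information-theoretic and allow adaptive sampling.

## 2 Method

**Problem statement.** Let $B$ be the unit ball of $\mathbb R^p$. Group $i\in[k]$ has an unknown distribution $P_i$. For a known differentiable loss $f$, its risk is $\ell_i(\theta)=\mathbb E_{z\sim P_i}f(\theta;z)$, with gradient $g_i(\theta)=\mathbb E\nabla f(\theta;z)$. An example $z$ includes its group annotation. We make two assumptions.

- **(A1)** Each $\ell_i$ is convex and $L$-smooth on $\mathbb R^p$, and $\|g_i\|\le1$ on $B$.
- **(A2)** For each $i$ and $\theta\in B$, there is a matrix $0\preceq\Sigma\preceq I$ with $\operatorname{tr}\Sigma\le d$ such that
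$$\mathbb E\exp\langle v,\nabla f(\theta;z)-g_i(\theta)\rangle\le\exp(v^\top\Sigma v/2)\quad\text{for all }v.$$

Here $d\le p$ is the effective dimension of the gradient noise, and $d=p$ for isotropic noise. One run of stochastic gradient descent (SGD) on one group takes about $d/\epsilon^2$ samples.

Define
$$\ell_i^*=\min_B\ell_i,\qquad \mathcal E(\theta)=\max_i\big(\ell_i(\theta)-\ell_i^*\big),\qquad \nu=\min_B\mathcal E .$$
A learner draws at most $N$ examples, chooses the group of each adaptively, and may process them in any way. It *succeeds* if its output $\hat\theta\in B$ satisfies $\mathbb E\,\mathcal E(\hat\theta)\le\nu+\epsilon$. The sample complexity of a class of instances is the least $N$ for which some learner succeeds on the whole class.

**The statistic.** For a set $S$ of groups, draw two independent batches of $n$ examples from each group. Let $\hat g_i$ and $\hat g_i'$ be their average gradients, and put
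$$U_S(\theta)=\sum_{i\in S}\langle\hat g_i(\theta),\hat g_i'(\theta)\rangle .$$
Its expectation is
$$Q_S(\theta)=\sum_{i\in S}\|g_i\|^2=\Big\|\sum_{i\in S}g_i\Big\|^2-\sum_{i\ne j\in S}\langle g_i,g_j\rangle .$$
Minimizing $Q_S$ therefore seeks stationarity of the average loss while rewarding alignment between groups. The noise floors play no role in it.

**Algorithm 1 (CGC).** Let $\rho=\epsilon/8$, and let $\mathcal N\subset B$ be a $\rho/(20L)$-net. Batch sizes are given in Appendix A.

1. Initialize $S=[k]$ and references $\theta_1=\dots=\theta_k=0$.
2. Repeat $\lfloor\log_2k\rfloor+1$ times, or until $S$ is empty:
   - **Fit.** Draw fresh batches and choose $\tilde\theta\in\arg\min_{\mathcal N}U_S$.
   - **Certify.** For each $i\in S$, draw fresh batches. If $U_{\{i\}}(\tilde\theta)\le\rho^2/2$, set $\theta_i=\tilde\theta$ and remove $i$ from $S$.
3. **Merge.** Run stochastic Group-DRO on the calibrated risks $\ell_i(\theta)-\ell_i(\theta_i)$, and return the average iterate.

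**An efficient variant.** CGC-SGD replaces Fit by projected SGD on the average risk of the groups in $S$. It evaluates one gradient per example.

## 3 Sample Complexity Analysis

The following quantity decides whether reference models can be shared.

**Definition 1.** The *gradient disagreement* of an instance is
$$\gamma=\min_{\theta\in B}\max_i\|g_i(\theta)\| .$$

Convexity gives $\nu\le2\gamma$. Throughout, $k\ge2$, $d_0\le d\le p$, $\epsilon\le\epsilon_0$ and $L\ge C_0\epsilon$, where $d_0,\epsilon_0,C_0$ are absolute constants. Tildes hide factors polylogarithmic in $k$, $1/\epsilon$ and $L/\epsilon$.

**Theorem 1.** *Assume (A1) and (A2).*

*(a) The instances with $\gamma\le\epsilon/160$ have sample complexity*
$$\tilde\Theta\left(\frac{\min\{\sqrt{kd(k+p)},\ kd\}}{\epsilon^2}\right).$$
*CGC attains this rate when $p\le kd$.*

*(b) The class of all instances has sample complexity $\tilde\Theta(kd/\epsilon^2)$. The lower bound holds already for instances with $\nu\le\epsilon/100$ and $\gamma\le80\epsilon$.*

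In other words, when $p=d$, changing $\gamma$ by a constant factor changes the sample complexity by a factor of $\sqrt{\min\{k,d\}}$. The saving in (a) vanishes once $p\ge kd$. Exact agreement restores a saving, for any number of parameters.

**Theorem 2.** *Assume (A1), (A2) and $\gamma=0$. A polynomial-time algorithm that evaluates one gradient per example succeeds with*
$$\tilde O\left(\frac{d\,\min\{k,\ L^2/\epsilon^2\}+k\sqrt d}{\epsilon^2}\right)$$
*samples. If $p\ge kd$, this is optimal up to logarithmic factors among all learners, even when every $f(\cdot;z)$ is convex.*

In particular, the term $dL^2/\epsilon^4$ is unavoidable when there are many groups and $p\ge kd$. We outline the arguments here. Complete proofs are in Appendices A and B.

*Proof outline.* With $m$ groups and batches of size $n$, the statistic $U_S$ fluctuates by about $\sqrt{mdu}/n$ at confidence $1-e^{-u}$. A union bound over the net needs $u\approx p$. The signal to be resolved is $m\epsilon^2$, so Fit needs $mn\approx\sqrt{mdp}/\epsilon^2$ samples. The gain arises because all groups share one union bound. After Fit, half of the groups have small gradients, and Certify identifies them with about $\sqrt d/\epsilon^2$ samples each.

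When $\gamma=0$, smoothness gives $\|g_i\|^2\le2L(\ell_i-\ell_i^*)$. Fit can then be replaced by minimizing the average risk to accuracy about $\epsilon^2/L$.

For the lower bounds, we hide one group that has much to learn among decoys that have almost nothing to learn. The learner must spend a fixed number of samples on a typical group before it can tell the two kinds apart. The next section describes the decoys. ∎

Fit and Certify do not use convexity. For any smooth risks with (A2), $\gamma\le\epsilon/160$ and $p\le kd$, they produce $O(\log k)$ models within the budget of Theorem 1(a). With high probability, each group is assigned one that is $\epsilon$-stationary for its own population risk.

## 4 Qualitative Analysis

### 4.1 Heterogeneous noise: *gradients agree although losses differ*

Suppose $y=\langle\theta^*,x\rangle+\xi$ with $\theta^*\in B$, and use the Huber loss. Let each group have its own sub-Gaussian law for $x$ and its own independent symmetric noise $\xi$. After rescaling by a constant, (A1) and (A2) hold with $d=p$.

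The floors can differ arbitrarily, so the Group-DRO objective may depend on the noisiest group alone. Yet every gradient vanishes at $\theta^*$, so $\gamma=0$.

### 4.2 Decoy groups: *a large gradient does not reveal how much is left to learn*

Let a group's risk decrease at slope $\beta=80\epsilon$ along a hidden unit vector $a$. For a *needy* group, the descent continues over a distance of $1/2$. For a *decoy*, it stops after a small constant distance $\delta$. Ignoring a decoy costs almost nothing, so $\nu$ is tiny.

The two kinds of group differ only at points correlated with $a$. Finding such a point takes $d/\epsilon^2$ samples per group, which gives Theorem 1(b).

### 4.3 Hidden agreement: *the groups must divide the parameters among themselves*

These decoys have large gradients at the best common model, so they are not allowed in Theorem 1(a). We give each decoy a *key*: a hidden region of parameter space in which its slope is switched off.

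One model must lie in all of the key regions. A model carries about $p$ bits, so each key can carry about $p/k$ bits. Detecting one faint $d$-dimensional signal among $e^{p/k}$ candidates takes $\sqrt{dp/k}/\epsilon^2$ samples. Summing over groups gives $\sqrt{kdp}/\epsilon^2$, the cost of Fit. The main work is to build the switch while keeping the risks convex and the gradient noise bounded.

## 5 Related Work

**Unknown noise floors.** Subtracting group baselines in DRO goes back at least to Oren et al. (2019). Agarwal and Zhang (2022) analyze minimax excess risk through uniform convergence. Zhang et al. (2024) give stochastic algorithms that train one reference per group, using $\tilde O(kd/\epsilon^2)$ samples in our normalization. They compare this with a lower bound inherited from Group-DRO, which does not contain the product $kd$. Theorem 1 shows that the product is necessary in general and avoidable under gradient agreement.

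**Learning from many distributions.** The additive rate $(k+d)/\epsilon^2$ for the largest risk is due to Soma et al. (2022) and Haghtalab et al. (2022). Merge is their method, applied to calibrated risks. The loop that retires half of the groups is due to Blum et al. (2017).

The closest lower bound is that of Hanashiro, Shetty and Jaillet (2026). For classification with a shared Bayes classifier and Massart noise, they show that competing with unknown Bayes errors costs $\Omega(k\sqrt d/\epsilon)$ samples, where $d$ is the VC dimension. Their sample-sharing algorithms target known noise bounds or the largest Bayes error. Like them, we hide one exceptional distribution among many. The geometric-mean rate, the threshold in $\gamma$ and the rate of Theorem 2 appear to be new.

**Gradient inner products.** CGD and DoGE (Fan et al., 2024) reweight groups by gradient alignment. Products of independent minibatch gradients appear in invariant risk minimization (Arjovsky et al., 2019). The $\sqrt d$ cost of testing a mean is classical (Ingster and Suslina, 2003), and Kong and Valiant (2018) use related statistics to estimate a single noise floor in linear models. The square-root gain in Fit parallels estimation with many weak instruments (Chao and Swanson, 2005). Our hard instances use exponentially many nearly orthogonal directions, an idea that Feldman (2016) used for convex lower bounds.

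## 6 Conclusion

Shared structure can partly replace knowledge of the groups' noise levels, provided it appears as agreement of gradients. We determined the resulting sample complexity up to logarithmic factors, and showed that agreement of losses alone saves nothing.

**Limitations and future work.** Fit searches an exponentially large net, and we do not know whether the rate of Theorem 1(a) is attainable in polynomial time. The hard instances for Theorem 1 have convex risks but nonconvex individual losses. For $\gamma=0$ and $p<kd$, our bounds do not always match. We assume that groups can be sampled on demand, and our upper bounds concern CGC rather than CGD itself.

# Appendix

## A Proof of the Upper Bounds

We use two published results.

**(F1)** (Nemirovski et al., 2009, Proposition 2.2.) Suppose a convex function on $B$ has unbiased stochastic gradients $G$ with $\mathbb E\exp(\|G\|^2/V)\le e$. For $u\ge1$, averaged projected SGD reaches error $\eta$ with probability at least $1-2e^{-u}$ in $O(Vu^2/\eta^2)$ steps.

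By (A1) and (A2), we may take $V=O(d)$ for any group or mixture of groups.

**(F2)** (Bubeck and Cesa-Bianchi, 2012, Section 3.2.) For rewards $Y_{t,i}\in[0,1]$ chosen by an adaptive adversary, the bandit algorithm Exp3.P selects arms $I_t\in[k]$ with
$$\mathbb E\Big[\max_i\sum_{t\le T}Y_{t,i}-\sum_{t\le T}Y_{t,I_t}\Big]=O(\sqrt{kT\log k}).$$

### A.1 Concentration

**Lemma 1.** *Fix $\theta\in B$, $u>0$ and a set $S$ of $m$ groups. With probability at least $1-2e^{-u}$,*
$$\tfrac23Q_S(\theta)-\Delta\le U_S(\theta)\le2Q_S(\theta)+\Delta,\qquad \Delta=\frac{2(\sqrt{mdu}+u)}{n}.$$

*Proof.* Stacking the groups gives $nU_S=\langle\mu+\xi,\mu+\xi'\rangle$, where $\|\mu\|^2=nQ_S$. The vectors $\xi,\xi'$ are independent and satisfy the inequality in (A2) with a block-diagonal $\Sigma$. Its eigenvalues $s_j\in[0,1]$ sum to at most $md$.

Given $\xi$, the inner product is affine in $\xi'$. Replacing $\xi'$ by an $N(0,\Sigma)$ vector can therefore only increase $\mathbb Ee^{tnU_S}$. The same then holds for $\xi$. For $|t|\le1/2$, Gaussian integration in an eigenbasis of $\Sigma$ gives
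$$\log\mathbb Ee^{tnU_S}\le\sum_j\left[\frac{t\mu_j^2}{1-ts_j}-\frac12\log(1-t^2s_j^2)\right]\le\frac{t}{1-t}\,nQ_S+t^2md .$$
Apply Markov's inequality at $\pm t$, where $t=\min\{1/2,\sqrt{u/(md)}\}$. With probability at least $1-2e^{-u}$,
$$\frac{Q_S}{1+t}-\frac{tmd+u/t}{n}\le U_S\le\frac{Q_S}{1-t}+\frac{tmd+u/t}{n}.$$
Finally, $tmd+u/t\le2(\sqrt{mdu}+u)$. ∎

### A.2 Finding the references

Let $H=\lfloor\log_2k\rfloor+1$ and $u_0=\log(32kH/\epsilon)$.

**Lemma 2.** *In each case below, with probability at least $1-\epsilon/8$, the loop ends with $\|g_i(\theta_i)\|\le\rho$ for all $i$.*

1. *CGC when $\gamma\le\epsilon/160$, using $\tilde O((\sqrt{kdp}+p+k\sqrt d)/\epsilon^2)$ samples.*
2. *CGC-SGD when $\gamma=0$, using $\tilde O(dL^2/\epsilon^4+k\sqrt d/\epsilon^2)$ samples.*

*Proof.* Consider a round with $|S|=m$. We first show that, except with probability $2e^{-u_0}$,
$$Q_S(\tilde\theta)\le m\rho^2/12. \tag{1}$$

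In case 1, take $|\mathcal N|\le(1+40L/\rho)^p$. Since $\gamma\le\rho/20$, some $\theta^\circ\in\mathcal N$ has $\|g_i(\theta^\circ)\|\le\rho/10$ for all $i$. Apply Lemma 1 at every net point, with $u=u_0+\log|\mathcal N|$ and
$$n=\left\lceil\frac{200(\sqrt{mdu}+u)}{m\rho^2}\right\rceil .$$
Then $\Delta\le m\rho^2/100$, and
$$\tfrac23Q_S(\tilde\theta)\le U_S(\theta^\circ)+\Delta\le2Q_S(\theta^\circ)+2\Delta\le0.04\,m\rho^2 .$$
This implies (1), and uses $2mn=\tilde O((\sqrt{kdp}+p)/\epsilon^2+k)$ samples.

In case 2, some point of $B$ minimizes every $\ell_i$ over $\mathbb R^p$. Smoothness then gives $\|g_i\|^2\le2L(\ell_i-\ell_i^*)$. So (1) follows from minimizing the average risk over $S$ to accuracy $\rho^2/(24L)$. By (F1), this takes $\tilde O(dL^2/\epsilon^4)$ samples.

For Certify, apply Lemma 1 to one group with $u=u_0$ and $n=\lceil12(\sqrt{du_0}+u_0)/\rho^2\rceil$. Then $\Delta\le\rho^2/6$. Hence every removed group has $\|g_i(\tilde\theta)\|\le\rho$, and every group with $\|g_i(\tilde\theta)\|^2\le\rho^2/6$ is removed.

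By (1), at least half of $S$ is removed in each round, so $S$ is empty after $H$ rounds. The total failure probability is at most $2H(k+1)e^{-u_0}\le\epsilon/8$. ∎

### A.3 Merging

**Lemma 3.** *Given $\theta_1,\dots,\theta_k\in B$, with $\tilde O((d+k)/\epsilon^2)$ samples one can compute $\hat\theta\in B$ such that*
$$\mathbb E\,\mathcal E(\hat\theta)\le\nu+\max_i\big(\ell_i(\theta_i)-\ell_i^*\big)+\epsilon/2 .$$

*Proof.* Put $h_i=\ell_i-\ell_i(\theta_i)$. At a minimizer of $\mathcal E$, every $h_i$ is at most $\nu$.

At step $t$, Exp3.P chooses a group $I_t$. The iterate $x_t$ takes a projected stochastic gradient step on that group, with step size $1/\sqrt{dT}$. The standard regret bound for online gradient descent gives
$$\mathbb E\sum_{t\le T}h_{I_t}(x_t)\le T\nu+O(\sqrt{dT}).$$

To define the reward of arm $i$, take a fresh $z\sim P_i$ and a uniform $\lambda\in[0,1]$, and form
$$\big\langle\nabla f(\theta_i+\lambda(x_t-\theta_i);z),\ x_t-\theta_i\big\rangle .$$
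Only the chosen arm's reward is actually sampled. Its conditional mean is $h_i(x_t)$. Given $\lambda$, it is a number in $[-2,2]$ plus centered sub-Gaussian noise with variance proxy at most 4. Clip it to $[-A,A]$, where $A=O(\sqrt{\log(1/\epsilon)})$ is large enough that the mean changes by at most $\epsilon/16$.

Apply (F2) to the rescaled rewards. Compare each arm's total reward with the sum of its conditional means by the Azuma–Hoeffding inequality. This gives
$$\mathbb E\max_i\sum_th_i(x_t)\le\mathbb E\sum_th_{I_t}(x_t)+T\epsilon/8+O(A\sqrt{kT\log k}).$$
Take $T=\tilde O((d+k)/\epsilon^2)$ and let $\hat\theta$ be the average iterate. Convexity gives $\mathbb E\max_ih_i(\hat\theta)\le\nu+\epsilon/2$, which implies the claim. ∎

### A.4 Completing the upper bounds

On the event of Lemma 2, convexity gives $\ell_i(\theta_i)-\ell_i^*\le2\rho=\epsilon/4$ for all $i$. Off that event, these differences are at most 2. Their expected maximum is thus at most $\epsilon/2$, and Lemma 3 shows that the learner succeeds.

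Alternatively, applying (F1) to each group separately gives references with the same guarantee from $\tilde O(kd/\epsilon^2)$ samples, for any $\gamma$. Choosing the cheaper option proves all upper bounds in Theorems 1 and 2. ∎

## B Proof of the Lower Bounds

Set $\beta=80\epsilon$. In every construction, an example from group $i$ is a Gaussian vector $z\sim N(\beta\vartheta_i,\sigma^2I)$, where $\sigma$ is an absolute constant. For $n$ examples, the rescaled sample mean is a sufficient statistic, with law
$$N(\sqrt\tau\,\vartheta_i,I),\qquad\tau=n\beta^2/\sigma^2 .$$
We specify $\tau$ rather than $n$. Rounding $n$ down only decreases $\tau$, and for small $\epsilon_0$ it affects only constants.

Let $\mathbb E_0$ denote expectation under $N(0,I)$. Let $\Lambda_\vartheta$ be the density of $N(\sqrt\tau\vartheta,I)$ relative to $N(0,I)$. We repeatedly use
$$\mathbb E_0\Lambda_\vartheta\Lambda_{\vartheta'}=e^{\tau\langle\vartheta,\vartheta'\rangle}. \tag{2}$$
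The *mixture* of a random $\vartheta$ is the law with density $\mathbb E_\vartheta\Lambda_\vartheta$.

### B.1 Two sets of hidden directions

**Lemma 4.** *Fix $0<\omega\le1/50$ and put $c=\omega^2/32$. For all sufficiently large $q$ and every $\tau\le cq$, there are disjoint sets $\mathcal A_0,\mathcal A_1\subset\mathbb R^q$, each of $M=\lceil e^{4cq}\rceil$ unit vectors, with the following properties.*

1. *Distinct $a,a'\in\mathcal A_0\cup\mathcal A_1$ satisfy $|\langle a,a'\rangle|\le\omega$.*
2. *If $a,a'$ are independent and uniform in the same set, then $\mathbb Ee^{t|\langle a,a'\rangle|}\le10e^{t^2/q}$ for $0\le t\le4cq$.*
3. *The mixtures of uniform elements of $\mathcal A_0$ and of $\mathcal A_1$ are within $e^{-cq}$ in total variation.*
4. *If $\tau\le\sqrt q/100$, each mixture is within $0.095$ of $N(0,I)$.*

*Proof.* Draw all $2M$ vectors independently and uniformly from $\{\pm q^{-1/2}\}^q$. By Hoeffding's inequality, property 1 fails with probability at most $4M^2e^{-q\omega^2/2}=o(1)$.

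For two independent vectors, $\mathbb Ee^{q\langle a,a'\rangle^2/4}\le\sqrt2$. So, except with probability $2\sqrt2/9$, both sets satisfy
$$M^{-2}\sum_{a\ne a'}e^{q\langle a,a'\rangle^2/4}\le9 .$$
Property 2 follows, because $t|y|\le qy^2/4+t^2/q$ and the diagonal terms contribute $e^t/M\le1$.

By (2) and Cauchy–Schwarz, the expected distance in property 3 is at most $\frac12\sqrt{2e^\tau/M}\le e^{-3cq/2}$. So property 3 fails with probability $o(1)$, and properties 1–3 can hold together.

For property 4, use (2), Jensen's inequality and property 2 at $t=\sqrt q$. They bound the $\chi^2$ divergence by $(10e)^{1/100}-1<0.034$. Total variation is at most half its square root. ∎

Suppose $\|w\|\le1$ and $t>0$ satisfies $\omega\le t^2/2$. Then
$$\#\{a\in\mathcal A_0\cup\mathcal A_1:|\langle a,w\rangle|\ge t\}\le2/t^2. \tag{3}$$
Indeed, summing $K$ such vectors with suitable signs gives $K^2t^2\le K+K^2\omega$.

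### B.2 Hiding one needy group

Fix $m\le k$, and give the groups $i>m$ the zero loss. Choose $J$ uniformly in $[m]$ and $a$ uniformly in $\mathcal A_1$. The needy group $J$ has a parameter $\vartheta(a)$ with $\|\vartheta(a)\|^2\le2$. The other groups in $[m]$ are decoys, with parameters drawn independently from a common prior.

**Lemma 5.** *Take the sets of Lemma 4, with $q$ large, and suppose that:*

1. *the needy and decoy mixtures are within $1/10$ in total variation;*
2. *every resulting instance has $\nu\le\epsilon$;*
3. *for $\theta\in B$, the inequality $\ell_J(\theta)-\ell_J^*\le4\epsilon$ implies $\langle a,w\rangle\ge1/5$, where $w$ is a block of coordinates of $\theta$ determined by $J$.*

*Then a learner that succeeds on all these instances has $N\ge mn/10=\Omega(m\tau/\epsilon^2)$.*

*Proof.* Success and Markov's inequality give $\mathbb P(\mathcal E(\hat\theta)\le4\epsilon)\ge1/2$. Suppose $N<mn/10$. Generate each group's stream of examples in advance, and let $N_J$ be the number that the learner draws from group $J$.

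If group $J$ were also a decoy, the data would be independent of $J$. We would then have $\mathbb P(N_J>n)\le N/(mn)<1/10$. The event $N_J>n$ depends on stream $J$ only through its first $n$ examples. So, by hypothesis 1, its actual probability is at most $1/5$.

Now simulate the learner, stopping it if it asks for example $n+1$ from group $J$. If it finishes, list the elements $a'\in\mathcal A_1$ with $\langle a',\hat w\rangle\ge1/5$. Otherwise return the empty list. By (3), the list $\mathcal L$ has at most 50 elements.

Condition on $J$, the other streams and the learner's randomness, all of which are independent of $a$. By Cauchy–Schwarz and (2),
$$\mathbb P(a\in\mathcal L)=\frac1M\mathbb E_0\sum_{a'\in\mathcal L}\Lambda_{\vartheta(a')}\le\frac1M\Big(50\sum_{a'}\mathbb E_0\Lambda_{\vartheta(a')}^2\Big)^{1/2}\le\sqrt{\frac{50e^{2\tau}}M}\le\frac1{10}.$$
Hypothesis 3 now gives $\mathbb P(\mathcal E(\hat\theta)\le4\epsilon)\le3/10$, a contradiction. ∎

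### B.3 Proof of the lower bounds in Theorem 1

Let $m=k$ and $q=\lfloor d/2\rfloor$, and write $\theta=(x,w)\in\mathbb R^{p-q}\times\mathbb R^q$.

**Step 1: key regions.** Put $R=\lfloor2^{p/(2k)}\rfloor$. By a volume argument, the ball of radius $1/2$ in $\mathbb R^{p-q}$ contains $2^{p-q}\ge R^k$ points at mutual distance at least $1/4$. Label $R^k$ of them as $x_v$, for $v\in[R]^k$.

Fix a smooth radial function $\chi$ with values in $[0,1]$ that equals 1 within radius $1/20$ and 0 beyond radius $1/10$. For $i\in[k]$ and $r\in[R]$, set
$$b_{i,r}(x)=\sum_{v:\,v_i=r}\chi(x-x_v).$$
The summands have disjoint supports. Hence $0\le b_{i,r}\le1$, and its gradient and Hessian are bounded in norm by absolute constants. For fixed $i$, the functions $b_{i,r}$ also have disjoint supports.

**Step 2: a convex switch.** Fix a smooth compactly supported $\psi:\mathbb R\to\mathbb R$ with $\psi(s)=s+s^2$ on $[-1,1]$. Put $K_0=1+\|\psi''\|_\infty$ and $\phi_0(s)=K_0(|s|-1)_+^2$. We claim that for some absolute constant $K_1$ and every $b=b_{i,r}$, the function
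$$F(x,s)=\phi_0(s)+b(x)^2\psi(s)+K_1\|x\|^2$$
is convex.

It is continuously differentiable. For $|s|\ne1$, its second derivative in the direction $(y,t)$ is
$$(\phi_0''+b^2\psi'')t^2+4bt\,\psi'\,\partial_yb+\psi\,\partial_y^2(b^2)+2K_1\|y\|^2 .$$
The coefficient of $t^2$ is at least $2b^2$, both for $|s|<1$ and for $|s|>1$. Completing the square shows that the first two terms sum to at least $-2(\psi'\partial_yb)^2$. This quantity and $\psi\,\partial_y^2(b^2)$ are both $O(\|y\|^2)$, so a large enough $K_1$ proves the claim.

**Step 3: the risks.** Fix the absolute constant $\delta=1/(12800(K_1+3))$, so that
$$(K_1+3)\beta\delta=\epsilon/160 .$$
Use Lemma 4 with $\omega=\delta^2/2$. Put $s_a=\langle a,w\rangle/\delta$ and $\phi_1(s)=(s-\frac1{2\delta})_+^2$. Every risk has the form
$$\ell_i=\beta\delta\,\big(K_1\|x\|^2+\Psi_i\big),$$
with $\Psi_i$ as in the table below. Each group draws its $a$ and $r$ uniformly and independently.

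| Type | Hidden data | $\Psi_i$ |
|---|---|---|
| needy | $a\in\mathcal A_1$ | $-s_a+\phi_1(s_a)$ |
| blank decoy | none | $0$ |
| plain decoy | $a\in\mathcal A_0$ | $-s_a+\phi_0(s_a)$ |
| keyed decoy | $a\in\mathcal A_0$, $r\in[R]$ | $-s_a+\phi_0(s_a)+b_{i,r}(x)^2\psi(s_a)$ |

All four risks are convex, the last by Step 2. Their smoothness constants, and their gradient norms on $B$, are $O(\beta/\delta)=O(\epsilon)$. So (A1) holds for suitable $C_0$ and $\epsilon_0$.

**Step 4: the examples.** Define
$$G(w)=\Big(w,\ \ ww^\top/\delta,\ \ \big(\delta[\psi(s_a)-s_a-s_a^2]\big)_{a\in\mathcal A_0}\Big),\qquad\kappa_a=(a,\ aa^\top,\ e_a),$$
where $e_a$ is the coordinate vector indexed by $a$. Then $\langle\kappa_a,G(w)\rangle=\delta\psi(s_a)$.

Let the feature map $\Phi_i(\theta)$ consist of:

- a *slope block*, $-w$;
- a *wall block*, with entry $\delta\phi_j(s_a)$ for each $j\in\{0,1\}$ and $a\in\mathcal A_j$;
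- $R$ *key blocks*, $b_{i,r}(x)^2G(w)$ for $r\in[R]$.

The loss on group $i$ is
$$f(\theta;z)=\beta\delta K_1\|x\|^2+\langle z,\Phi_i(\theta)\rangle .$$
A blank decoy has $\vartheta_i=0$. The other three types have $a$ in the slope block and $e_a$ in the wall block. A keyed decoy also has $\kappa_a$ in key block $r$. All remaining entries are zero. These parameters give exactly the risks in the table.

The gradient noise is Gaussian with covariance $\sigma^2D\Phi_i^\top D\Phi_i$. An entry indexed by $a$ vanishes, together with its derivative, when $|s_a|\le1$. By (3), at any $\theta\in B$ this holds for all but $2/\delta^2$ of the vectors $a$. Also $|s_a|\le1/\delta$ on $B$, and at most one key block is active.

It follows that $\|D\Phi_i\|_{\rm op}\le C(\delta)$ on $B$. Moreover, the $x$-gradients of all features are multiples of a single vector, so $D\Phi_i$ has rank at most $q+1\le d$. Taking $\sigma=1/C(\delta)$ gives (A2).

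**Step 5: agreement.** Let $a$ be the needy group's direction, and put $w^*=(1+\delta)a/2$. The needy risk is minimized at $(0,w^*)$, with value at most $-\beta/2$. It is everywhere at least $-\beta\langle a,w\rangle$. So an excess risk of at most $4\epsilon=\beta/20$ forces $\langle a,w\rangle\ge1/5$. This is hypothesis 3 of Lemma 5.

At $w^*$, each decoy direction $a_i$ has $|s_{a_i}|\le\omega/\delta=\delta/2$. We use one type of decoy at a time.

- **Blank decoys.** All gradients vanish at $(0,w^*)$, so $\gamma=0$.
- **Plain decoys.** At $(0,w^*)$, each decoy has gradient norm $\beta$. Its excess risk is at most $3\beta\delta$, since $-s+\phi_0(s)\ge-2$. Thus $\gamma\le80\epsilon$ and $\nu\le\epsilon/100$.
- **Keyed decoys.** Choose $v$ so that $v_i$ is the key of each decoy $i$. At $(x_v,w^*)\in B$, a decoy's $w$-gradient is $2\beta s_{a_i}a_i$, and the needy group's is zero. Every $x$-gradient is $2\beta\delta K_1x_v$. Thus $\gamma\le(K_1+1)\beta\delta\le\epsilon/160$.

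Hypothesis 2 holds in all three cases. It remains to verify hypothesis 1. Assume $\tau\le cq/2$ from now on.

**Step 6: the wall is undetectable.** For any non-blank type, the mixture has density $M^{-1}\sum_a\Gamma_aW_a$. Here $W_a$ is the likelihood ratio of coordinate $a$ of the wall block. The factor $\Gamma_a$ is that of the other blocks, averaged over the key if there is one.

Under $N(0,I)$, the variables $W_a-1$ are centered and independent, with variance $e^\tau-1$. They are also independent of all the $\Gamma_{a'}$. By (2), $\mathbb E_0\Gamma_a^2\le e^{4\tau}$. So setting the wall block of $\vartheta$ to zero changes the mixture in total variation by
$$\frac12\mathbb E_0\Big|\frac1M\sum_a\Gamma_a(W_a-1)\Big|\le\frac12\sqrt{\frac{e^{5\tau}}M}\le e^{-3cq/4}. \tag{4}$$

**Step 7: the key is undetectable.** Set the wall blocks to zero, and compare a keyed decoy with a plain one. Let $Y$ be the observed slope block, and $Z_1,\dots,Z_R$ the observed key blocks.

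Let $\mathsf P$ be the joint law of $Y$ and the block containing the key, averaged over $a$. Let $\Lambda(Y,Z)$ be its density relative to $\mathsf P_Y\otimes N(0,I)$. The keyed mixture has density
$$\frac1R\sum_{r=1}^R\Lambda(Y,Z_r)$$
relative to the plain mixture. Under the plain mixture and given $Y$, the summands are independent with mean one.

Split each summand according to whether it exceeds $\sqrt R$. The average of the small parts has conditional variance at most $R^{-1/2}$. The large parts have mean $\mathsf P(\Lambda>\sqrt R)$. Hence the total variation distance is at most
$$\tfrac12R^{-1/4}+\mathsf P(\Lambda>\sqrt R).$$

To bound the last term, note that
$$\langle(a,\kappa_a),(a',\kappa_{a'})\rangle=2\langle a,a'\rangle+\langle a,a'\rangle^2+\mathbf 1_{a=a'}\le4|\langle a,a'\rangle| .$$
The chain rule, the inequality $\mathrm{KL}\le\log(1+\chi^2)$, equation (2) and Lemma 4 give
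$$\mathbb E_{\mathsf P}\log\Lambda\le\mathrm{KL}(\mathsf P\,\|\,N(0,I))\le\log\mathbb Ee^{4\tau|\langle a,a'\rangle|}\le\log10+16\tau^2/q .$$
Also $\mathbb E_{\mathsf P}(\log\Lambda)_-\le1/e$, because $-y\log y\le1/e$. By Markov's inequality applied to $(\log\Lambda)_+$, for $R\ge2$ the distance is at most
$$\frac12R^{-1/4}+\frac{8+32\tau^2/q}{\log R}. \tag{5}$$
This is below $1/20$ when $\log R\ge400$ and $\tau\le\sqrt{q\log R}/40$.

**Step 8: conclusion.** We apply Lemma 5 three times, with $d_0$ sufficiently large.

*Plain decoys.* Take $\tau=cq/2$. By (4) and property 3 of Lemma 4, hypothesis 1 holds. Therefore $N=\Omega(kd/\epsilon^2)$, which proves part (b).

*Blank decoys.* Take $\tau=\sqrt q/100$. By (4) and property 4, hypothesis 1 holds. Therefore $N=\Omega(k\sqrt d/\epsilon^2)$. This proves part (a) when $\log R<400$, since then $p=O(k)$.

*Keyed decoys.* If $\log R\ge400$, then $p\ge k$ and $\log R=\Theta(p/k)$. Take $\tau=\min\{cq/2,\sqrt{q\log R}/40\}$. By (4), (5) and property 3, hypothesis 1 holds. Therefore
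$$N=\Omega\big(\min\{kd,\sqrt{kdp}\}/\epsilon^2\big),$$
which proves the remaining case of part (a). ∎

### B.4 Proof of the lower bound in Theorem 2

Use Lemma 4 with $q=d$ and $\omega=1/50$. Since $p\ge kd$, each group can have its own block $w_i\in\mathbb R^d$ of coordinates. In this proof, set $\delta=\beta/L$, which is at most $1/100$ for large $C_0$. Define
$$h(w)=\max\Big\{0,\ \max_{a\in\mathcal A_0}\langle a,w\rangle,\ \max_{a\in\mathcal A_1}\langle a,w\rangle-\tfrac14\Big\},\qquad h_\delta(w)=\min_y\Big\{h(y)+\frac{\|w-y\|^2}{2\delta}\Big\}.$$
The Moreau envelope $h_\delta$ is convex, 1-Lipschitz and $1/\delta$-smooth, and it is nonnegative. If $g\in\partial h(y)$, then
$$\nabla h_\delta(y+\delta g)=g,\qquad h_\delta(y+\delta g)=h(y)+\delta\|g\|^2/2 .$$

For $i\le m$, let
$$f(\theta;z)=\beta h_\delta(w_i)-\langle z,w_i\rangle,\qquad z\sim N(\beta\vartheta_i,I_d).$$
Every such loss is convex, and (A1) and (A2) hold.

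The needy group has $\vartheta_J=a\in\mathcal A_1$. Since $a\in\partial h(a/2)$ and $h(a/2)=1/4$, its risk is minimized at $w_J=(1/2+\delta)a$, with value at most $-\beta/4$. Its excess risk is therefore at least $\beta(1/4-\langle a,w_J\rangle)$. This gives hypothesis 3 of Lemma 5.

First take $m=k$ and decoys with $\vartheta_i=0$. Their gradients vanish at $w_i=0$, so $\gamma=\nu=0$. Property 4 and Lemma 5, with $\tau=\sqrt d/100$, give $N=\Omega(k\sqrt d/\epsilon^2)$.

Next take $m=\min\{k,\lfloor1/(2\delta^2)\rfloor\}$ and decoys with $\vartheta_i$ uniform in $\mathcal A_0$. Since $\vartheta_i\in\partial h(0)$, a decoy's gradient vanishes at $w_i=\delta\vartheta_i$. The resulting common minimizer has squared norm at most $(1/2+\delta)^2+m\delta^2\le1$, so again $\gamma=\nu=0$. Property 3 and Lemma 5, with $\tau=cd$, give
$$N=\Omega(md/\epsilon^2)=\Omega\big(d\min\{k,L^2/\epsilon^2\}/\epsilon^2\big).$$
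The two bounds together prove the theorem. ∎
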